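# A Multiplier Approach to Worst-Case Rates of Simultaneous, Extrapolated and Inner-Loop Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how fast discrete-time primal-dual algorithms with constant step sizes can converge on smooth, strongly convex problems with linear equality constraints. Let $\kappa>1$ be the condition ratio of the objective and $\chi$ the squared condition number of the constraint matrix. For all $\kappa$ and $\chi$, every extrapolation parameter $\tau\in[0,1]$ and any number $N$ of primal steps per dual update, we obtain a global rate $\rho$ per dual update with $1/(1-\rho)=O(\kappa+\sqrt{\kappa\chi}+(1-\tau)\kappa\chi/N)$. This order is optimal if $N=1$, if $\chi\ge\kappa$, or if $(1-\tau)\chi\ge N$. For $N=1$ we also find the exact optimal rate and the unique step sizes attaining it in two cases: when $\tau=0$ and $\kappa(2\chi+3)\ge6$, and when $\kappa\ge2$ and $\tau$ is at most an explicit threshold.

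## I. INTRODUCTION

Primal-dual gradient algorithms solve constrained problems using only gradients and matrix-vector products. For strongly convex objectives and linear equality constraints they converge geometrically. We ask which rate the best constant step sizes can guarantee.

Kelly and Simpson-Porco [1], refining Du and Hu [2], bound the rates of the simultaneous, extrapolated and inner-loop methods with composite Lyapunov functions. Alghunaim and Sayed [3] obtain an iteration count of order $\kappa\chi$, which is still the figure quoted for these methods in [4]. Van Scoy, Simpson-Porco and Lessard [5] certify rates numerically for given step sizes. Tight bounds for the continuous-time dynamics appear in [6], and local acceleration by alternating updates is studied in [7]. Other algorithms, built on momentum or Chebyshev iterations, attain the order $\sqrt{\kappa\chi}$ [8], [9], which is optimal in the number of matrix-vector products [8].

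Our tools come from robust control. We use Zames-Falb multipliers [10] in the rate-weighted forms of [11]–[13], the singular-value coordinates of [5], and the homotopy argument of [14]. The new ingredients are the explicit multipliers, their verification, and the matching lower bounds.

*Contributions:* First, we find the exact optimal rate of the simultaneous method when $\kappa(2\chi+3)\ge6$, which holds for every $\kappa\ge6/5$. This sharpens [1, Theorem 3.2] to a bound that no step sizes can improve. Second, we give an explicit rate for every $\tau\in[0,1]$, and show that it is exactly optimal for $\kappa\ge2$ and $\tau$ up to a threshold. Third, we treat all three methods together, with no restriction on the condition numbers, and reduce the order $\kappa\chi$ to $\kappa+\sqrt{\kappa\chi}+(1-\tau)\kappa\chi/N$. A lower bound matches this order for $N=1$ and in the other cases listed in the abstract. In particular, for large $N$ and $\chi$ the inner-loop method needs far fewer dual updates than exact dual ascent.

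## II. BACKGROUND AND PROBLEM SETUP

### A. Preliminaries

For $0<m<L$, let $\mathcal S(m,L)$ be the set of $m$-strongly convex functions with $L$-Lipschitz gradient. If $g$ is convex with $d$-Lipschitz gradient, then so is $\frac d2\|x\|^2-g(x)$, and [15, Theorem 2.1.5]

$$g(x')\ge g(x)+\langle\nabla g(x),x'-x\rangle+\tfrac1{2d}\|\nabla g(x')-\nabla g(x)\|^2. \tag{1}$$

We use the *Jury test*: a real monic quadratic $P$ has both roots in $|z|\le\rho$ if and only if $P(0)\le\rho^2$ and $P(\pm\rho)\ge0$. The same holds with all inequalities strict.

A superscript $*$ denotes conjugate transpose. For a sequence $x$, put $\|x\|_\rho^2=\sum_k\rho^{-2k}\|x^k\|^2$ and $\hat x(z)=\sum_kx^kz^{-k}$. Integrals are normalized averages over $|z|=\rho$, so Parseval's identity reads $\|x\|_\rho^2=\int\|\hat x\|^2$. Throughout,

$$\epsilon:=1-\rho,\qquad\delta:=1-\rho^2.$$

### B. The Problem Class

We consider all problems

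$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad Ax=b, \tag{2}$$

of any dimension, where $f\in\mathcal S(m,L)$ and $A$ has full row rank and singular values in $[\sigma_{\min},\sigma_{\max}]$. Set

$$\kappa=L/m,\qquad\chi=\sigma_{\max}^2/\sigma_{\min}^2,\qquad\bar\kappa=\kappa\chi.$$

The Lagrangian has a unique saddle point. After translating it to the origin and adding an affine term to $f$, we may assume $b=0$, $f(0)=0$ and $\nabla f(0)=0$.

### C. Primal-Dual Algorithms

For $\alpha,\beta>0$ and $\tau\in[0,1]$, the extrapolated method is

$$\begin{aligned}x^{k+1}&=x^k-\alpha(\nabla f(x^k)+A^{\mathsf T}\lambda^k),\\ \lambda^{k+1}&=\lambda^k+\beta A((1-\tau)x^k+\tau x^{k+1}).\end{aligned}\tag{3}$$

The case $\tau=0$ is the simultaneous method. With an inner loop of length $N$, we put $x^{k,0}=x^k$, $x^{k+1}=x^{k,N}$ and

$$\begin{aligned}x^{k,j+1}&=x^{k,j}-\alpha(\nabla f(x^{k,j})+A^{\mathsf T}\lambda^k),\qquad 0\le j<N,\\ \lambda^{k+1}&=\lambda^k+\beta A((1-\tau)x^{k,N-1}+\tau x^{k,N}).\end{aligned}\tag{4}$$

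For $N=1$ this is (3). For $\tau=0$ it is the inner-loop method of [1], observed once per dual update.

Step sizes *achieve the rate* $\rho\in(0,1)$ if, for every problem in the class, there is a $C$ with $\|(x^k,\lambda^k)\|\le C\rho^k\|(x^0,\lambda^0)\|$ for all initial points and all $k$. We call $1/(1-\rho)$ the *time constant*.

### D. Known Rates

For $\tau=0$, the rate in [1, Theorem 3.2] can be rewritten as

$$\frac1{1-\rho}=\frac{\kappa+1}2\Big(1+\bar\kappa\big(\sqrt{\bar\kappa}+\sqrt{\bar\kappa+1}\big)^2\Big), \tag{5}$$

which has order $\kappa\bar\kappa^2$. The inner-loop bound of [1] tends, as $N\to\infty$, to the time constant $(\bar\kappa+1)/2$ of dual ascent. For $\tau=1$, the best tuning of the bound in [3] is (see [5])

$$1-\rho^2=\begin{cases}1/(4\kappa),&\chi\le2,\\(\chi-1)/(\kappa\chi^2),&\chi>2.\end{cases} \tag{6}$$

Its time constant exceeds $1.8(\kappa+\bar\kappa)$. The analysis of [3] also covers $\tau=0$, with a smaller dual step.

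## III. EXACT CONVERGENCE RATES VIA MULTIPLIER ANALYSIS

### A. An Interconnection and a Stability Test

Put $a=\alpha m$, $\ell=\alpha L$ and $d=\ell-a$. The function $g=\alpha f-\frac a2\|\cdot\|^2$ is convex with $d$-Lipschitz gradient. We view (3) as a linear system $\Sigma_1$, with input $p$ and output $x$, in feedback with the static map $\Sigma_2:\ p^k=\nabla g(x^k)$. We also write $q^k=dx^k-p^k$.

In singular-value coordinates $\Sigma_1$ splits into scalar modes. A singular value $\sigma$ gives $s=\alpha\beta\sigma^2\in[s_-,s_+]$, where $s_-=\alpha\beta\sigma_{\min}^2$ and $s_+=\chi s_-$. Define

$$P_{c,s}(z)=(z-1)^2+(c+\tau s)(z-1)+s.$$

In such a mode, $y^k=\lambda^k/(\beta\sigma)-\tau x^k$ satisfies $y^{k+1}-y^k=x^k$. With $\mathsf z$ the forward shift,

$$p=-P_{a,s}(\mathsf z)y,\qquad q=P_{\ell,s}(\mathsf z)y. \tag{7}$$

In a mode belonging to $\ker A$, (7) holds with $y=x$ and with $P_{c,s}$ replaced by $z-1+c=P_{c,0}(z)/(z-1)$.

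**Lemma 3.1 (Multipliers [11]–[13]):** Let $g$ be convex with $d$-Lipschitz gradient, $g(0)=0$ and $\nabla g(0)=0$. Let $p^k=\nabla g(x^k)$ and $q^k=dx^k-p^k$. There is a function $\phi$ with $0\le\phi(x)\le d^2\|x\|^2$ such that

$$\langle p^k,q^k-cq^j\rangle\ge\phi(x^k)-c\,\phi(x^j)\qquad(0\le c\le1). \tag{8}$$

The same holds, with another $\phi$, when $p$ and $q$ are exchanged. If $\|x\|_\rho<\infty$ and $x^k=0$ for $k<0$, then

$$\int\operatorname{Re}[\hat p^*M\hat q]\ge0 \tag{9}$$

for every nonnegative combination $M$ of $1$, $1-z^l$ and $1-(z^*)^l$, $l\ge1$.

*Proof:* With $\phi=dg-\frac12\|\nabla g\|^2$, inequality (1) reads $\langle p^k,q^k-q^j\rangle\ge\phi(x^k)-\phi(x^j)$. Taking either point to be $0$ gives $0\le\phi(x^k)\le\langle p^k,q^k\rangle$. A convex combination gives (8). Replacing $g$ by $\frac d2\|\cdot\|^2-g$ exchanges $p$ and $q$. For (9), take $c=0$, or $j=k-l$ and $c=\rho^{2l}$, sum with weights $\rho^{-2k}$, and apply Parseval's identity. ∎

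Our frequency inequality will not be strict at the optimal rate, so we need a test that allows equality.

**Lemma 3.2 (Non-Strict Stability Test):** Suppose that:

1. for all $c\in(a,\ell)$ and $s\in[s_-,s_+]$, the roots of $P_{c,s}$ and of $z-1+c$ lie in $|z|<\rho$;
2. for some $h\in[0,1]$, with $M=1-hz^*$ or $M=1-hz$,
$$\operatorname{Re}[MP_{\ell,s}P_{a,s}^*]\ge0\qquad\text{for }|z|=\rho,\ s\in\{0\}\cup[s_-,s_+]. \tag{10}$$

Then (3) achieves the rate $\rho$.

*Proof:* Let $M=1-hz^*$. Fix a trajectory, put $e_0=\|(x^0,\lambda^0)\|$, and choose $K\ge1$ and $\eta\in(0,d)$. Let $u^K=dx^K-h\rho^2q^{K-1}$.

Drive $\Sigma_1$ from the same initial point with the true $p^k$ for $k<K$, then $p^K=u^K/2$, then $p^k=\eta x^k$ for $k>K$. Keep the definition $q=dx-p$. By hypothesis 1 with $c=a+\eta$, the resulting $y$ has $\|y\|_\rho<\infty$. Set $y^k=0$ for $k<0$ and extend $p,q$ by (7). Parseval's identity and (10) give

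$$\sum_{k\in\mathbb Z}\rho^{-2k}\langle p^k,q^k-h\rho^2q^{k-1}\rangle\le0.$$

We bound the terms in four groups.

- The terms with $k\le0$ sum to at least $-Ce_0^2$.
- By (8), the terms with $1\le k<K$ sum to at least $-\phi(x^0)$.
- The term $k=K$ equals $\rho^{-2K}\|u^K\|^2/4$.
- For $k>K$ we have $p^k=\eta'q^k$, where $\eta'=\eta/(d-\eta)$. The inner product is at least $\frac{\eta'}2(\|q^k\|^2-\rho^2\|q^{k-1}\|^2)$, so these terms sum to at least $-\frac{\eta'}2\rho^{-2K}\|q^K\|^2$.

Since $q^K$ does not depend on $\eta$, letting $\eta\to0$ gives $\|u^K\|\le C\rho^Ke_0$, with $C$ independent of $K$. On the true trajectory, $d\|x^K\|\le\|u^K\|+\rho^2d\|x^{K-1}\|$. Hence $\|x^K\|\le C'\rho^Ke_0$. The primal update then bounds $A^{\mathsf T}\lambda^k$, and so $\lambda^k$.

For $M=1-hz$, exchange $p$ and $q$ throughout and use $c=\ell-\eta$. ∎

All lower bounds come from the single problem

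$$f(x)=\tfrac12(mx_1^2+Lx_2^2+Lx_3^2+mx_4^2+Lx_5^2),\quad A=[\operatorname{diag}(\sigma_{\max},\sigma_{\min},\sigma_{\max})\ \ 0\ \ 0]. \tag{11}$$

On it, the eigenvalues of (3) are $1-a$, $1-\ell$, and the roots of $P_{a,s_+}$, $P_{\ell,s_-}$ and $P_{\ell,s_+}$. Define

$$\omega=\max\{0,\ \tau-1/(1+\rho)\}.$$

By the Jury test, achieving the rate $\rho$ requires

$$(1-\tau)s_+\le a-\delta,\qquad(1-\tau\epsilon)s_-\ge\epsilon(\ell-\epsilon),\qquad\ell+\omega s_+\le1+\rho. \tag{12}$$

The next lemma, proved in Section III-D, shows when such conditions suffice for the whole nonlinear class.

**Lemma 3.3 (Rate Certificate):** Let $\rho\in[\frac12,1)$, let $\vartheta\in(0,1]$ satisfy $\vartheta\ge1-\tau$, and put $\bar s=(a-\delta)/\vartheta$. Then (3) achieves the rate $\rho$ provided that

$$s_+\le\bar s,\qquad(1-\tau\epsilon)s_-\ge\epsilon(\ell-\epsilon),\qquad\ell+\omega\bar s\le1+\rho, \tag{13}$$

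$$\delta+2\rho\epsilon\le a<2\vartheta^2/(2-\vartheta)^2. \tag{14}$$

### B. Analysis of Simultaneous Primal-Dual

**Theorem 3.4 (Simultaneous Method):** Let $\tau=0$ in (3), and let $\rho_\star$ be the unique root in $(0,1)$ of

$$2\bar\kappa\rho(1-\rho)=(1+\rho)(1-\kappa(1-\rho)).$$

No step sizes achieve a rate below $\rho_\star$. The rate $\rho=\max\{\rho_\star,\frac12\}$ is achieved by

$$\alpha=\frac{1+\rho}L,\qquad\beta=\frac{m-(1-\rho)L}{\sigma_{\max}^2}. \tag{15}$$

If $2\bar\kappa+3\kappa\ge6$, then $\rho_\star\ge\frac12$. In that case $\rho_\star$ is the optimal rate, and (15) is the only choice achieving it. In all cases

$$\kappa+\bar\kappa-\tfrac12<\frac1{1-\rho_\star}<\kappa+\bar\kappa. \tag{16}$$

The theorem replaces the order $\kappa\bar\kappa^2$ in (5) by the exact time constant. The excluded corner lies inside $\kappa<6/5$, $\chi<3/2$. There we show only that the optimal rate belongs to $[\rho_\star,\frac12]$.

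*Proof:* The quadratic $\Psi_0(\rho)=2\bar\kappa\rho\epsilon-(1+\rho)(1-\kappa\epsilon)$ has $\Psi_0(0)=\kappa-1>0$ and $\Psi_0(1)=-2$. So $\rho_\star$ is well defined, and on $(0,1)$ we have $\Psi_0(\rho)\le0$ exactly when $\rho\ge\rho_\star$. Also $\Psi_0(\frac12)=(2\bar\kappa+3\kappa-6)/4$. At the two endpoints in (16), $\Psi_0/\epsilon^2$ equals $\kappa-1$ and $-\bar\kappa$, which proves (16).

If the rate $\rho$ is achieved, (12) gives $\epsilon<\ell\le1+\rho$ and

$$\chi\epsilon(\ell-\epsilon)\le s_+\le\ell/\kappa-\delta.$$

The ratio $(\ell/\kappa-\delta)/(\ell-\epsilon)$ is strictly increasing in $\ell$. Replacing $\ell$ by $1+\rho$ therefore gives $\Psi_0(\rho)\le0$. Equality forces $\ell=1+\rho$ and $s_+=a-\delta$, which is (15).

Conversely, (15) gives $\ell=1+\rho$ and $s_+=a-\delta\ge2\chi\rho\epsilon$. So Lemma 3.3 applies with $\vartheta=1$. ∎

The same argument gives the exact stability region. For $\tau=0$, conditions (12) hold for some $\rho<1$ only if $\alpha<2/L$ and $\beta<m/\sigma_{\max}^2$. Under these two inequalities, Lemma 3.3 applies with $\vartheta=1$ for all $\rho$ near $1$.

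### C. Analysis of Extrapolated Primal-Dual

Define

$$\bar\tau=\min\Big\{\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\frac{\chi-1}{\chi+1}\Big\},\qquad\vartheta=1-\min\{\tau,\bar\tau\},$$

$$\bar s(\rho)=\frac{(1+\rho)(1-\kappa\epsilon)}{\kappa\vartheta+\omega},\qquad\Psi(\rho)=2\chi\rho\epsilon-(1-\tau\epsilon+\omega\chi\epsilon)\,\bar s(\rho).$$

Since $\Psi$ is continuous and $\Psi(1)<0$, there is a least $\rho_\tau\in[\frac12,1)$ with $\Psi(\rho_\tau)\le0$.

**Theorem 3.5 (Extrapolated Method):** For every $\tau\in[0,1]$, method (3) achieves the rate $\rho=\rho_\tau$ with

$$\alpha=\frac{1+\rho-\omega\bar s(\rho)}L,\qquad\beta=\frac{\bar s(\rho)}{\alpha\sigma_{\max}^2}.$$

If $\tau\le\bar\tau$ and $\rho_\tau>\frac12$, then $\rho_\tau$ is the optimal rate, and only these step sizes achieve it. The condition $\rho_\tau>\frac12$ holds whenever $\kappa\ge2$.

The threshold $\bar\tau$ tends to $1$ as both condition numbers grow. For $\tau>\bar\tau$ the stated rate is only an upper bound, and Section IV determines the optimal order.

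*Proof:* The inequality $\Psi(\rho)\le0$ forces $\bar s=\bar s(\rho)>0$. Thus $\epsilon<1/\kappa$, which gives the last assertion.

The step sizes give $s_+=\bar s$ and $\ell=1+\rho-\omega\bar s=\kappa(\delta+\vartheta\bar s)$. So $\bar s$ agrees with its definition in Lemma 3.3, and the middle inequality of (13) is $\Psi(\rho)\le0$.

It remains to check (14). From $\vartheta\ge2/(1+\sqrt\kappa)$ we get $a<2/\kappa\le2\vartheta^2/(2-\vartheta)^2$. From $\vartheta\ge2/(1+\chi)$, $\vartheta\ge1/\kappa>\epsilon$ and $\omega\le\tau/2$ we get

$$\vartheta\chi\ge1+\epsilon(\chi-1)/2\ge1-\tau\epsilon+\omega\chi\epsilon.$$

With $\Psi(\rho)\le0$, this yields $a-\delta=\vartheta\bar s\ge2\rho\epsilon$. Lemma 3.3 applies.

Now let $\tau\le\bar\tau$, so that $\vartheta=1-\tau$, and suppose some step sizes achieve a rate $\rho\ge\frac12$. By (12),

$$\kappa\delta+\kappa\vartheta s_+\le\ell\le\min\Big\{1+\rho-\omega s_+,\ \epsilon+\frac{1-\tau\epsilon}{\chi\epsilon}s_+\Big\}.$$

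The first upper bound gives $s_+\le\bar s(\rho)$. The second gives

$$0<\kappa\delta-\epsilon\le\Big(\frac{1-\tau\epsilon}{\chi\epsilon}-\kappa\vartheta\Big)s_+.$$

Replacing $s_+$ by $\bar s(\rho)$ preserves this inequality and turns it into $\Psi(\rho)\le0$. Hence $\rho\ge\rho_\tau$. A rate below $\frac12$ would imply the rate $\frac12$, so it too is excluded when $\rho_\tau>\frac12$. In that case $\Psi(\rho_\tau)=0$, which forces $s_+=\bar s$ and then $\ell=1+\rho-\omega\bar s$. ∎

### D. Proof of Lemma 3.3

We verify the hypotheses of Lemma 3.2.

*Step 1: Consequences of the assumptions.* For $|z|=\rho$ and $0\le s\le\bar s$, put

$$\nu=|1-z|^2\in[\epsilon^2,(1+\rho)^2],\quad w=s-\nu,\quad\mu=a-\delta-(1-\tau)s,\quad\mu'=\mu+d.$$

Then $\mu\ge\vartheta(\bar s-s)\ge0$. Since $z^2+\rho^2=(1+\rho^2-\nu)z$,

$$P_{a,s}=wz+\mu(z-1),\qquad P_{\ell,s}=wz+\mu'(z-1). \tag{17}$$

Conditions (13) give

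$$P_{\ell,s}(\rho)=\rho(s-\epsilon^2)-\epsilon\mu'\ge0\qquad(s_-\le s\le\bar s), \tag{18}$$

$$P_{\ell,s}(-\rho)=\rho((1+\rho)^2-s)-(1+\rho)\mu'\ge0\qquad(0\le s\le\bar s). \tag{19}$$

For $c\in(a,\ell)$ we have $P_{c,s}(0)<\rho^2$, $P_{c,s}(\pm\rho)>P_{\ell,s}(\pm\rho)$ and $\epsilon<c<1+\rho$. Thus hypothesis 1 holds.

Let $Y=1+\rho^2-\bar s$. Condition (14) implies $(2-\vartheta)^2(\bar s+\delta)<2\vartheta$. Since $(2-\vartheta)^2=\vartheta+(1-\vartheta)(4-\vartheta)$, it follows that

$$Y>0,\qquad(1-\vartheta)(4-\vartheta)\bar s\le\vartheta Y. \tag{20}$$

*Step 2: The multiplier.* Write $R=\operatorname{Re}M$ and $J=\operatorname{Re}[M(z^*-\rho^2)]/R$. By (17), the left side of (10) is $R\Phi$, where

$$\Phi=|P_{a,s}|^2+d(\nu\mu-wJ)=\rho^2w^2+(\nu-\delta)\mu w+\nu\mu\mu'-dwJ. \tag{21}$$

We choose $M$ so that $J$ vanishes at $\nu=\bar s$.

- *Causal case,* $\bar s\ge\delta$. Take $M=1-hz^*$ with $h/(1-h)=(\bar s-\delta)/(\bar sY)$. Then $2RJ=(1-h)(\delta-\nu)+h\nu(1+\rho^2-\nu)$.
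- *Anticausal case,* $\bar s<\delta$. Take $M=1-hz$ with $h\rho^2=(\delta-\bar s)/(\delta+\bar s)$. Then $2RJ=(1+h\rho^2)(\bar s-\nu)$. Since $\bar s\ge2\rho\epsilon$, we have $h\rho^2\le\epsilon/(1+3\rho)$, so $h\le4/5$.

In both cases $R>0$ is affine in $\nu$ with slope $h/2$, and $J=(\bar s-\nu)\psi(\nu)$. Evaluating at $z=\pm\rho$ gives the endpoint values

$$\psi_-=\frac{\rho\epsilon}{\bar s-\epsilon^2}>0,\qquad\psi_+=\frac{\rho(1+\rho)}{(1+\rho)^2-\bar s}>0.$$

From $\vartheta\bar s\ge2\rho\epsilon$ and $\epsilon\le\rho$ we get $\psi_-\le\vartheta/(2-\vartheta)$.

In the anticausal case $R\psi$ is constant, so $0<\psi\le\psi_-$. In the causal case $\psi_-\le\frac12$, and comparing leading coefficients shows that $R(1-\psi)$ is constant. There $\psi_-\le\psi\le\psi_+$, and with $v=\nu-\epsilon^2$,

$$\psi-\psi_-=(1-\psi_-)\frac{hv}{2R}\le\frac{v(\bar s-\delta)}{2\bar sY}. \tag{22}$$

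*Step 3: The range $\nu\ge s$.* If $s\le\nu\le\bar s$, then $wJ\le0$, so $\Phi\ge0$.

Let $\nu>\bar s$. In the causal case, (19) gives

$$\mu'|J|\le\rho^2\big((1+\rho)^2-s\big)\frac{\nu-\bar s}{(1+\rho)^2-\bar s}\le\rho^2|w|.$$

In the anticausal case with $s\ge s_-$, (18) gives $\mu'\psi_-\le\rho^2$, so again $\mu'|J|\le\rho^2|w|$. Also $|\nu-\delta|=2|\operatorname{Re}[z(z^*-1)]|\le2\rho\sqrt\nu$. In both cases (21) yields

$$\Phi\ge\frac\mu{\mu'}\big(\rho|w|-\mu'\sqrt\nu\big)^2\ge0.$$

There remains $s=0$ in the anticausal case. We must show $\operatorname{Re}[(1-hz)(z-1+\ell)(z^*-1+a)]\ge0$. This expression is affine in $\ell$ and nonnegative at $\ell=a$, so it suffices to take $\ell=1+\rho$. It then equals

$$(\rho+\operatorname{Re}z)\big[a-\epsilon-h\rho^2-h(a-1)(2\operatorname{Re}z-\rho)\big].$$

The bracket is affine in $\operatorname{Re}z$. At $z=\rho$ it is $(1-h\rho)(a-\epsilon)\ge0$. At $z=-\rho$, using $a-\epsilon\ge3\rho\epsilon$ and $4-9\epsilon\le1+3\rho$, it is

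$$(a-\epsilon)(1+3h\rho)-4h\rho^2\ge3\rho\epsilon-h\rho^2(4-9\epsilon)\ge3\rho\epsilon-\epsilon\ge0.$$

*Step 4: The range $\nu<s$.* Here $s\ge s_-$ and $w>0$. Define

$$\zeta=d\psi_-/\rho^2,\quad\Omega=\rho w-\epsilon\mu,\quad\Gamma=\rho(\bar s-s)+\epsilon\mu,\quad Z=(1-\zeta)\Omega-\zeta\Gamma.$$

Direct substitution gives

$$(1-\zeta)\rho(\bar s-\epsilon^2)=P_{\ell,s}(\rho)+\Gamma,\qquad Z=P_{\ell,s}(\rho)-(1-\zeta)\rho v.$$

By (18), $0<\zeta\le1$ and $Z\ge-(1-\zeta)\rho v$. Substituting $\nu-\delta=v-2\rho\epsilon$ and $\psi_-(\bar s-\nu)=\rho\epsilon-\psi_-v$ in (21) gives

$$\Phi=\Omega Z+\mu v(w+\mu'+\zeta\rho\epsilon)-d(\psi-\psi_-)w(\bar s-\nu). \tag{23}$$

We claim that $d(\psi-\psi_-)\le\gamma\rho^2(1-\zeta)$, where $\gamma=0$ in the anticausal case and

$$\gamma=\min\Big\{1,\ \frac{dv}{2Y\rho(\rho+\epsilon\vartheta)}\Big\}$$

in the causal case. The anticausal claim is immediate. In the causal case, (19) at $s=\bar s$ gives $d\psi_+\le\rho^2$, which is the bound with $\gamma=1$.

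For the other bound, (19) at $s=0$ and $s=\bar s$ gives $d\le\rho(1+\rho)-\vartheta'\bar s$, where $\vartheta'=\max\{\vartheta,\rho/(1+\rho)\}$. Since $(\rho+\epsilon\vartheta')\delta\ge2\rho\epsilon$,

$$\rho(\bar s-\epsilon^2)-\epsilon d\ge(\rho+\epsilon\vartheta')\bar s-2\rho\epsilon\ge(\rho+\epsilon\vartheta)(\bar s-\delta).$$

Hence $\rho^2(1-\zeta)\ge\rho(\rho+\epsilon\vartheta)(\bar s-\delta)/\bar s$, and (22) proves the claim.

As $(1-\zeta)\rho(\bar s-\nu)=Z+\Gamma$, the quantity subtracted in (23) is at most $\gamma\rho w(Z+\Gamma)$. We now bound $(\Omega-\gamma\rho w)Z$ from below.

- If $Z>0$, then $0<Z\le\Omega\le\rho w$, so $(\Omega-\gamma\rho w)Z\ge-\gamma\epsilon\mu\rho w$.
- If $Z\le0$ and $\Omega\le0$, the product is nonnegative.
- If $Z\le0<\Omega$, then $(1-\zeta)\Omega\le\zeta\Gamma$, so the product is at least $\Omega Z\ge-\zeta\Gamma\rho v$.

In every case,

$$\Phi\ge\mu v(w+d)-\gamma\rho w(\Gamma+\epsilon\mu)-\zeta\rho v(\Gamma-\epsilon\mu).$$

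Now $\Gamma-\epsilon\mu\le\rho\mu/\vartheta$ and $\Gamma+\epsilon\mu\le\frac32(\rho+\epsilon\vartheta)\mu/\vartheta$. Therefore

$$\Phi\ge\frac{\mu vd}\vartheta\Big[\vartheta-\psi_-+\frac{\vartheta w}d-\frac{3w}{4Y}\Big], \tag{24}$$

with the last term absent in the anticausal case. In that case $\psi_-\le\vartheta$, and we are done.

In the causal case, $\psi_-\le\min\{\frac12,\frac\vartheta{2-\vartheta}\}\le\frac34\vartheta$. By (20), $d\le Y+(1-\vartheta)\bar s\le4Y/(4-\vartheta)$. Using $w\le\bar s$ and (20) again,

$$\frac{3w}{4Y}-\frac{\vartheta w}d\le\frac{(1-\vartheta)(3-\vartheta)\bar s}{4Y}\le\frac\vartheta4.$$

So the bracket in (24) is nonnegative, and (10) holds. ∎

## IV. ANALYSIS OF THE INNER-LOOP METHOD WITH ARBITRARY EXTRAPOLATION

We now allow all parameters in (4). Define

$$K_+=\kappa+\sqrt{\bar\kappa}+\frac{(1-\tau)\bar\kappa}N,\qquad K_-=\frac\kappa N+\sqrt{\bar\kappa}+\frac{(1-\tau)\bar\kappa}N.$$

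**Theorem 4.1 (Extrapolation and Inner Loops):** There are absolute constants $c,B>0$ with the following property. For all $\kappa>1$, $\chi\ge1$, $\tau\in[0,1]$ and $N\ge1$, method (4) achieves the rate $\rho=1-\epsilon$, where $\epsilon=c/K_+$, with

$$\alpha=\frac{1-(1-5\epsilon)^{1/N}}m,\qquad\beta=\frac{BL\epsilon}{5\sigma_{\min}^2}.$$

Conversely, any rate achieved by any step sizes satisfies $1-\rho\le30/K_-$.

We have $K_+=K_-$ if $N=1$, and $K_+\le2K_-$ if $\chi\ge\kappa$ or $(1-\tau)\chi\ge N$. The constants $c$ and $B$ are not optimized.

Suppose $\chi\ge\kappa$. Then either $\tau=1$ or $N\ge\sqrt{\bar\kappa}$ gives a time constant of order $\sqrt{\bar\kappa}$, compared with order $\bar\kappa$ in [1], [3] at best. Each dual update uses one product with $A$ and one with $A^{\mathsf T}$, so this matches the lower bound of [8] on such products. Intuitively, the small primal step leaves the inner minimization unfinished, and the memory retained in $x$ acts as momentum for $\lambda$.

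*Proof:* Below, $C$ denotes absolute constants that do not depend on $B$ or $c$. Write $z=\rho e^{i\varphi}$ with $|\varphi|\le\pi$, and assume $c\le1/10$.

*Step 1: A family of multipliers.* Fix a smooth even function $\Lambda$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $t\in[0,1]$ and $0<\varphi_0\le1$, let

$$u_t(\varphi)=\Lambda(\varphi/\varphi_0)\Big(\frac{e^{i\varphi/2}}{1-t+te^{i\varphi}}-1\Big)=\sum_{l\in\mathbb Z}u_{t,l}e^{il\varphi}.$$

The coefficients $u_{t,l}$ are real. The function $u_t$ is supported in $|\varphi|\le2\varphi_0$, with $|u_t|\le C\varphi_0$ and $|u_t''|\le C/\varphi_0$. Hence

$$U_l:=\sup_t\max\{|u_{t,l}|,|u_{t,-l}|\}\le C\min\{\varphi_0^2,l^{-2}\}.$$

So $\sum U_l\le C\varphi_0$, and we fix $\varphi_0$ such that $\sum U_l\le1/5$. For this $\varphi_0$, the $U_l$ decay faster than any power of $|l|$.

The functions $U=\sum U_le^{il\varphi}$ and $E=\sum_{j\ge1}U^j$ are real and smooth, have nonnegative Fourier coefficients, and satisfy $|E|\le1/4$. Since $E=U+EU$,

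$$H_t:=1-(1-E)(1+u_t)=(U-u_t)+E(U+u_t).$$

The coefficients $H_{t,l}$ are therefore nonnegative and at most twice those of $E$. They sum to $H_t(0)=E(0)\le1/4$. Set

$$M_t=1-\sum_{|l|\le1/\epsilon}H_{t,l}e^{il\varphi}.$$

For $|l|\le1/\epsilon$ we have $\rho^{-|l|}\le4$, so $\sum_{|l|\le1/\epsilon}H_{t,l}\rho^{-|l|}\le1$. Thus $M_t$ is admissible in (9). Also $\operatorname{Re}M_t\ge\frac34$ and $|M_t|\le\frac54$. The truncation error is at most $\epsilon\sum|l|H_{t,l}\le C\epsilon$, so

$$\big|M_t(1-t+tz)-(1-E)e^{i\varphi/2}\big|\le C\epsilon\qquad(|\varphi|\le\varphi_0). \tag{25}$$

*Step 2: The interconnection.* In this proof put $\eta=1-\alpha m$, $a=1-\eta^N=5\epsilon$, and $g=\frac am f-\frac a2\|\cdot\|^2$. The gradient of $g$ is $d$-Lipschitz with $d=(\kappa-1)a\le5\kappa\epsilon$. Define

$$\varpi_j=\frac{(1-\eta)\eta^{N-1-j}}a,\qquad t_j=\frac{1-\eta^j}a.$$

The $\varpi_j$, $0\le j<N$, are increasing and sum to $1$, and $1-t_{N-1}=\varpi_0\le1/N$.

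Consider one scalar mode during one outer iteration, with inner iterates $x_j$ and inputs $p_j$, the components of $\nabla g(x^{k,j})$. Put $p_{\rm av}=\sum\varpi_jp_j$ and $|p|^2=\sum\varpi_j|p_j|^2$. Solving the inner recursion gives

$$x_N=(1-a)x_0-p_{\rm av}-\tfrac am\sigma\lambda,\qquad x_j=(1-t_j)x_0+t_jx_N+\Delta_j,$$

$$\Delta_j=t_jp_{\rm av}-\eta^{j-N}\sum_{l<j}\varpi_lp_l.$$

Since $\eta^N\ge\frac12$, we have $|\Delta_j|\le3|p|$. Also $\Delta_{N-1}=\varpi_{N-1}(p_{N-1}-p_{\rm av})/\eta$, so $|\Delta_{N-1}|^2\le\varpi_{N-1}|p|^2/\eta^2\le4\varpi_0|p|^2$.

Put $\theta=(1-\tau)\varpi_0$ and $\Delta=(1-\tau)\Delta_{N-1}$, so that $|\Delta|^2\le4\theta|p|^2$. The dual update uses the point $\theta x_0+(1-\theta)x_N+\Delta$. In the frequency domain $x_N=zx_0$, and the response to $p$ satisfies

$$Px_0=(1-z)p_{\rm av}-s\Delta,\qquad P=wz+\mu(z-1). \tag{26}$$

Here $P$ is $P_{a,s}$ with $\tau$ replaced by $1-\theta$, and

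$$s=a\beta\sigma^2/m,\qquad\nu=|1-z|^2,\qquad w=s-\nu,\qquad\mu=a-\delta-\theta s.$$

Either $s=0$ or $B\kappa\epsilon^2\le s\le B\bar\kappa\epsilon^2$.

Let $\nu_0=2\sin^2(\varphi_0/2)$, and require $B\ge1600$, $Bc\le1$ and $c\le\nu_0/80$. Then $s\le\nu_0/2$, $\theta s\le\epsilon$ and $2\epsilon\le\mu\le5\epsilon$. For $s>0$, the Jury test places the roots of $P$ in $|z|<\rho$. The pole $1-a$ of a kernel mode lies there too.

*Step 3: The frequency inequality.* We show that

$$Q:=\sum_j\varpi_j\operatorname{Re}[p_j^*M_{t_j}x_j]\le C\Big(1+\frac1{B\kappa\epsilon}\Big)|p|^2. \tag{27}$$

If $|\varphi|>\varphi_0$, then $\nu\ge\nu_0$ and $|P|\ge\nu_0/4-10\epsilon\ge\nu_0/8$. Hence $|x_j|\le C|p|$, and (27) holds.

Let $|\varphi|\le\varphi_0$. By (25),

$$Q\le(1-E)\operatorname{Re}[p_{\rm av}^*e^{i\varphi/2}x_0]+C\epsilon|p||x_0|+C|p|^2.$$

We use the identity

$$\operatorname{Re}[e^{i\varphi/2}(1-z)P^*]=\cos(\varphi/2)(\rho\epsilon w-\mu\nu). \tag{28}$$

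If $s\le2\nu$, the right side of (28) is at most $-\epsilon\nu/2$. Moreover $s|\Delta|/\sqrt\nu\le C\sqrt{\theta s}\,|p|\le C\sqrt\epsilon\,|p|$. Solving (26) for $p_{\rm av}$ gives

$$Q\le-\tfrac38\epsilon|x_0|^2+C\sqrt\epsilon\,|p||x_0|+C|p|^2\le C|p|^2.$$

If $s>2\nu$, then $\sqrt s\ge40\epsilon$ and $|P|\ge s/4-5\epsilon\sqrt s\ge s/8$. The right side of (28) is at most $\epsilon s$. Solving (26) for $x_0$ gives $|x_0|\le C|p|/\sqrt s$ and $Q\le C(1+\epsilon/s)|p|^2$. This proves (27).

Consequently $dQ\le5C(c+1/B)|p|^2$. Choose $B$ large and then $c$ small, so that $dQ\le\frac12|p|^2$.

*Step 4: Stability.* Stack the inner iterates as $X^k=(x^{k,j})_{0\le j<N}$, and include the weights $\varpi_j$ in $\|\cdot\|_\rho$. Then $X=e+\mathcal Gp$, where $e$ is the free response and $\mathcal G$ is causal and bounded in $\|\cdot\|_\rho$.

For $\varsigma\in[0,1]$ and any $e$ of finite norm, consider the loop

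$$X=e+\mathcal Gp,\qquad p=\varsigma\nabla g(X).$$

It has a unique solution, because each inner iterate depends only on earlier inputs. Suppose $\|X\|_\rho<\infty$. Apply (9) to $\varsigma g$ and the sequence $(x^{k,j})_k$ with the multiplier $M_{t_j}$, and sum over $j$ with weights $\varpi_j$. Step 3 gives

$$0\le\tfrac54d\|p\|_\rho\|e\|_\rho+\big(\tfrac12-\tfrac34\big)\|p\|_\rho^2.$$

Therefore $\|X\|_\rho\le D\|e\|_\rho$, where $D=1+5d\|\mathcal G\|$.

Call $\varsigma$ *good* if $\|X\|_\rho<\infty$ for every such $e$. The value $0$ is good. If $\varsigma$ is good, causality extends the last bound to norms truncated at any finite time. The loop for $\varsigma'$ is the loop for $\varsigma$ with input $e+(\varsigma'-\varsigma)\mathcal G\nabla g(X)$. So if $|\varsigma'-\varsigma|\,Dd\|\mathcal G\|\le\frac12$, all truncated norms of its solution are at most $2D\|e\|_\rho$, and $\varsigma'$ is good.

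After finitely many such steps, $\varsigma=1$ is good. The norm of the free response is bounded by a multiple of $\|(x^0,\lambda^0)\|$. This gives the rate $\rho$ for all inner iterates, and the primal update gives it for $\lambda^k$.

*Step 5: The lower bound.* Suppose some step sizes achieve the rate $\rho=1-\epsilon$ on (11). For $h\in\{m,L\}$, let $a_h=1-(1-\alpha h)^N$. The kernel modes give $|1-a_h|\le\rho$. Hence $\alpha L<2$ and

$$\epsilon\le a_m\le N\alpha m\le2N/\kappa.$$

A mode with curvature $h$ and singular value $\sigma$ has characteristic polynomial

$$P(z)=(z-1)^2+(a_h+(1-\theta_h)s)(z-1)+s,$$

where $s=a_h\beta\sigma^2/h$ and $\theta_h=(1-\tau)\alpha h(1-\alpha h)^{N-1}/a_h$.

We have $\theta_h\le2$. Indeed, $\theta_h\le1$ if $\alpha h\le1$. Otherwise $\theta_h\le0$ for even $N$, and $a_h>1$ for odd $N$.

Since $P'(1)/P(1)\le2/\epsilon$, the mode $(L,\sigma_{\min})$ gives $L/(\beta\sigma_{\min}^2)\le3/\epsilon$. The mode $(m,\sigma_{\max})$ therefore satisfies

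$$a_m\bar\kappa\epsilon/3\le s=P(1)\le4. \tag{29}$$

With $a_m\ge\epsilon$, this gives $\bar\kappa\epsilon^2\le12$.

If $|1-\alpha m|^N\le\frac12$, then (29) gives $\bar\kappa\epsilon\le24$. Otherwise it gives $|\theta_m|s\ge(1-\tau)\alpha m\bar\kappa\epsilon/6$. On the other hand, $|P(0)|=|1-a_m+\theta_ms|\le1$. This gives $0\le\theta_ms\le a_m\le N\alpha m$ when $\alpha m\le1$, and $|\theta_m|s\le2$ when $\alpha m>1$. Hence $(1-\tau)\bar\kappa\epsilon\le12N$.

Adding the three bounds, $\epsilon K_-\le2+\sqrt{12}+24<30$. ∎

## V. NUMERICAL COMPARISON OF RATES

The table lists the time constants $1/(1-\rho)$ given by the formulas above for $N=1$. Bold entries are optimal for the stated $\tau$.

| $(\kappa,\chi)$ | [1], $\tau=0$ | [3], $\tau=1$ | Thm. 3.4, $\tau=0$ | Thm. 3.5, $\tau=\frac12$ | Thm. 3.5, $\tau=1$ |
|---|---|---|---|---|---|
| $(10,4)$ | $3.6\times10^4$ | $106$ | **49.6** | **30.0** | $30.2$ |
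| $(100,9)$ | $1.6\times10^8$ | $2.0\times10^3$ | **999.5** | **550** | $282$ |

By (16), the simultaneous method with step sizes (15) has a better guarantee than (6) for all condition numbers, even though it uses no extrapolation.

## VI. CONCLUSION

Explicit multipliers give the exact optimal rate of the simultaneous method when $2\bar\kappa+3\kappa\ge6$, and of the extrapolated method when $\kappa\ge2$ and $\tau\le\bar\tau$. They also give the optimal order for every $\tau\in[0,1]$ when $N=1$, and for every $N$ when $\chi\ge\kappa$. We have not determined the exact rate when $2\bar\kappa+3\kappa<6$ or $\tau>\bar\tau$. The gap between $K_-$ and $K_+$ for long inner loops with $\chi\ll\kappa$ also remains open.
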